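# When Do Learned Blocks Approximately Preserve Causal Meaning? Dimension-Free Stability of Constructive Causal Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zaghw, Brendel and Reizinger showed that a change of representation preserves every block-aligned constructive causal abstraction exactly when it is block-diagonal up to a compatible permutation. We prove a quantitative version for finitely supported product distributions, with bounds independent of the number and size of the blocks. If interchange interventions succeed with probability $\delta$, then one block-diagonal bijection is correct on all but $O(\log(4/\gamma))$ blocks with probability at least $\delta-\gamma$. If two-way interchanges fail with probability $\varepsilon$, then one such bijection is correct on all blocks except with probability $(1+o(1))\varepsilon$. The logarithmic order, the probability $\delta$ and the leading constant $1$ are optimal. A linear bound also holds when the cells of the new representation are unknown.

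## 1 Introduction

Block-identifiability results, such as those for additive decoders (Lachapelle et al., 2023), determine a representation up to block permutations and invertible maps within blocks. Zaghw et al. (2026) gave this ambiguity a causal meaning. Their maximality theorem states that block-diagonal bijections, followed by compatible permutations, are precisely the transformations that preserve all constructive abstractions on the transported blocks.

In practice, edits transfer between trained models with some error. The exact theorem does not distinguish a transformation that fails on one state from one that fails on most states. It leaves open whether a much larger class of transformations preserves abstractions approximately, and Zaghw et al. list this extension as an open problem.

We answer the question for interchange interventions, which copy blocks from one state into another (Geiger et al., 2022). There are two difficulties. Correcting each block separately and taking a union bound loses a factor equal to the number of blocks. Moreover, the corrected maps need not be invertible.

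Our contributions are:

1. **We prove a maximality theorem at every level of accuracy.** Whatever accuracy a transformation achieves is nearly matched by a single block-diagonal bijection, up to a number of blocks that does not grow with the representation. At high accuracy no blocks are lost, and we find the optimal leading constant (Theorem 1).
2. **We determine the exact trade-off between accuracy and agreement with blockwise maps.** The bound also covers real-valued features compared up to a tolerance (Theorem 2).
3. **We remove the assumption that the new cells are known.** If transported interventions are close on average to hard interventions of any kind, then the transformation is close to a blockwise map (Theorem 3).

## 2 Background

**Notation.** The low-level model $L$ has a finite set of features $\mathbf V_L=\bigsqcup_{b\in[B]}\mathbf V^{(b)}$. Block $b$ takes values in $\Omega_b=\mathrm{Val}_{\mathbf V^{(b)}}$, and states lie in $\Omega=\prod_b\Omega_b$. For $S\subseteq[B]$, we write $x_S$ for the blocks of $x$ in $S$, and $[x,z]_S$ for the state equal to $x$ on $S$ and to $z$ elsewhere. The number of blocks on which two states differ is $d(x,z)$. A map is *blockwise* if it has the form $g(x)=(g_b(x_b))_b$. Logarithms are natural. Appendix A collects the notation.

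We use the abstractions of Beckers and Halpern (2019) and Geiger et al. (2025), specialized to fixed blocks.

**Definition 1 (Block-aligned abstractions).** A deterministic structural causal model (SCM) is given by a mechanism map on its states, and its solutions are the fixed points of that map. A hard intervention replaces some mechanisms by constants. It also acts on states, by overwriting those variables.

Let $H$ be an SCM on concepts $Z^{(1)},\dots,Z^{(B)}$. Surjections $\pi_b:\Omega_b\to\mathrm{Val}_{Z^{(b)}}$ induce the maps
$$\tau(x)=(\pi_b(x_b))_b,\qquad \omega\big(\mathrm{do}(\mathbf V^{(b)}{=}x_b,\ b\in S)\big)=\mathrm{do}\big(Z^{(b)}{=}\pi_b(x_b),\ b\in S\big).$$
The pair is a *constructive abstraction*, written $(\tau,\omega)\in\mathcal A(L,H)$, if $\tau(\mathrm{Solve}(L^I))=\mathrm{Solve}(H^{\omega(I)})$ for every intervention $I$ on complete blocks.

The *identity abstraction* has $\pi_b=\mathrm{id}$, and its target is $L$ with each block regarded as one variable.

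**Definition 2 (Changes of representation).** A bijection $T:\Omega\to\Omega$ conjugates the mechanisms of $L$ into those of a model $L_T$, and an intervention $I$ into $I^T=T\circ I\circ T^{-1}$. The group of blockwise bijections of $\Omega$ is $\mathcal D$. A permutation $\sigma$ of the features is *compatible* if it preserves their value sets. It moves block $b$ to the *cell* $\sigma(\mathbf V^{(b)})$, acting on its values by a bijection $\sigma_b$. The class $\mathcal T$ consists of the maps $\sigma\circ D$ with $\sigma$ compatible and $D\in\mathcal D$.

Theorem 1 of Zaghw et al. (2026) states that all abstractions in all the sets $\mathcal A(L,H)$ remain constructive after transport by $T$, with cells $\sigma(\mathbf V^{(b)})$, if and only if $T\in\sigma\circ\mathcal D$.

## 3 Approximately Preserving Constructive Causal Abstractions

### 3.1 Setup

Measuring how often an edit succeeds requires a distribution of states. Since blocks can be set independently, we sample them independently, for example from their empirical marginals.

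**Assumption 1 (Test distribution).** The distribution $\mu=\bigotimes_b\mu_b$ on $\Omega$ is a product with finite support. The value sets themselves are arbitrary.

Fix a bijection $T$ and a compatible $\sigma$. We edit cells of the new representation and ask whether the concepts change as the high-level intervention prescribes.

**Definition 3 (Interchange accuracy).** Draw a source $x\sim\mu$, a base $z\sim\mu$ and a uniform $S\subseteq[B]$, independently. Let $I$ set the blocks in $S$ to their values in $x$. Let $J$ set the cells $\sigma(\mathbf V^{(b)})$, $b\in S$, to their values in $T(x)$. The interchange *succeeds* for $(\tau,\omega)$ if
$$(\tau\circ T^{-1})\big(J(T(z))\big)=\omega(I)\big(\tau(z)\big).$$
The *one-way accuracy* $\mathrm{Acc}_1$ is the infimum of the success probability over all $H$ and all $(\tau,\omega)\in\mathcal A(L,H)$. The *two-way accuracy* $\mathrm{Acc}_2$ is defined likewise, but also requires success with $x$ and $z$ exchanged.

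Put $f=\sigma^{-1}\circ T$. The two sides above equal $\tau(f^{-1}([f(x),f(z)]_S))$ and $\tau([x,z]_S)$. Both infima are therefore attained by the identity abstraction, for which success means
$$f([x,z]_S)=[f(x),f(z)]_S.\tag{1}$$
We compare the interchange error with the distance to the maximal class:
$$\varepsilon=1-\mathrm{Acc}_2\le 2(1-\mathrm{Acc}_1),\qquad \Delta=\min_{D\in\mathcal D}\Pr_{x\sim\mu}\big[T(x)\ne\sigma(D(x))\big].$$

The exact proof uses only that each concept can be read from its cell. This is not enough on a distribution. Take two blocks $(s_b,u_b)\in\mathbb Z_q^2$ with $s_b$ uniform and $u_b=0$, and let $T$ add $s_2$ to $u_1$. With probability one, each block can be read from its own cell, yet $\Delta=1-1/q$. This is why Definition 3 tests edits.

### 3.2 The Maximal Class under Approximate Preservation

**Theorem 1 (Robust maximality of block-diagonal invariance).** *Under Assumption 1, the following hold for every bijection $T$ and compatible $\sigma$.*

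*(a) For every $\gamma\in(0,1)$ there is $D\in\mathcal D$ such that*
$$\Pr_{x\sim\mu}\Big[T(x)\text{ and }\sigma(D(x))\text{ differ on at most }10^4\log(4/\gamma)\text{ cells}\Big]\ \ge\ \mathrm{Acc}_1-\gamma .$$

*(b) We have $\Delta\ge\varepsilon/4$. If $\varepsilon\le1/2$, then, for an absolute constant $C$,*
$$\Delta\le\min\big\{4\varepsilon(1-\varepsilon),\ \varepsilon+C\varepsilon^{5/4}\big\}.$$

Part (a) is proved in Appendix B.1 and part (b) in Appendix B.3.

Exact maximality is the case $\varepsilon=0$. If every transported abstraction is computed cell by cell, every interchange succeeds, so $\Delta=0$ for every $\mu$. Choosing $\mu$ to charge any two given states shows that $x_b=z_b$ implies $f_b(x)=f_b(z)$. Thus $f$ is a blockwise bijection.

Maps fitted between the blocks of two models need not be invertible, and their outputs are usually compared up to a tolerance. For such maps we obtain an exact trade-off. Let $k(y,y')=\prod_bk_b(y_b,y'_b)$, where each $k_b$ is a positive semidefinite kernel with values in $[0,1]$ and unit diagonal. Examples are the equality kernel $\mathbf 1[y=y']$ and the Gaussian kernel $\exp(-\|y-y'\|^2/s^2)$. Define
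$$\mathrm{Acc}^k=\mathbb E\Big[k\big(f([x,z]_S),[f(x),f(z)]_S\big)\;k\big(f([z,x]_S),[f(z),f(x)]_S\big)\Big],$$
$$\alpha=\sup_{g\text{ blockwise}}\mathbb E\,k(f(x),g(x)).$$
For the equality kernel, $\mathrm{Acc}^k=\mathrm{Acc}_2$.

**Theorem 2 (Exact trade-off).** *Under Assumption 1, every map $f$ from $\Omega$ to a product of $B$ sets satisfies*
$$2\,\mathrm{Acc}^k-1\ \le\ \Phi(\alpha):=m\alpha^2+(1-m\alpha)^2\ \le\ \alpha,\qquad m=\lfloor1/\alpha\rfloor .$$
*For the equality kernel and each $\alpha\in(0,1]$, some bijection $f$ and distribution $\mu$ make the first inequality an equality.*

The proof, in Appendix B.2, reduces the statement to the optimal analysis of the quantum product test (Beckey et al., 2026).

### 3.3 Unknown Cells

The preceding results, like the exact theorem, fix the cells in advance. We now ask only that a transported intervention resemble some hard intervention. With $I$ and $z$ as in Definition 3, put
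$$\varepsilon_{\rm hard}=\mathbb E_I\min_J\Pr_z\big[I^T(T(z))\ne J(T(z))\big].$$
Here $J$ ranges over all hard interventions on arbitrary sets of features. The features that $J$ sets may depend on the values assigned by $I$.

**Theorem 3 (Maximality without a given alignment).** *Under Assumption 1, let $p$ be the minimum of $\Pr[\exists b:\ T(x)_{\Pi_b}\ne g_b(x_b)]$ over all partitions of $\mathbf V_L$ into possibly empty cells $\Pi_1,\dots,\Pi_B$ and all maps $g_b:\Omega_b\to\mathrm{Val}_{\Pi_b}$. Then*
$$\varepsilon_{\rm hard}/2\le p\le2000\,\varepsilon_{\rm hard}.$$
*If all features share one finite value set and $\mu$ is uniform on $\Omega$, then*
$$\varepsilon_{\rm hard}/2\le\min_{T'\in\mathcal T}\Pr[T(x)\ne T'(x)]\le4000\,\varepsilon_{\rm hard}.$$

Appendix B.4 contains the proof.

**Implication for learned representations.** One map $\sigma\circ D$ serves for all abstractions at once, and it does not depend on the mechanisms of $L$. It therefore also transports soft interventions in stochastic SCMs, provided the test distribution covers the relevant states (Corollary 1 in Appendix B.5).

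## 4 Extremal Examples

The following examples generalize the XOR transformation of Zaghw et al. Each has $\sigma=\mathrm{id}$ and one feature per block.

**The trade-off and the threshold.** Fix $\alpha\in(0,1]$ and $m=\lfloor1/\alpha\rfloor$. On $\mathbb Z_{m+1}^2$, let $T(x_1,x_2)=(x_1+x_2,x_2)$, with $\mu_1$ uniform and $\mu_2=(\alpha,\dots,\alpha,1-m\alpha)$. Equation (1) holds exactly when $|S|\ne1$ or $x_2=z_2$. Hence $2\,\mathrm{Acc}_2-1=\Phi(\alpha)$.

For each $x_1$, a blockwise map is correct for at most one $x_2$. The best agreement is thus $\alpha$, attained by the identity. This proves the equality claim of Theorem 2.

For $\alpha\ge1/2$ we get $\varepsilon=\Delta(1-\Delta)$, so the leading constant $1$ in Theorem 1(b) is optimal. As $\alpha\to0$, we get $\varepsilon\to1/2$ and $\Delta\to1$, so the threshold $1/2$ is optimal too.

**The logarithm.** Take $n$ independent copies of $(x_1,x_2)\mapsto(x_1+x_2,x_2)$ on $\mathbb Z_q^2$, with $\mu$ uniform. Then $\mathrm{Acc}_1\ge2^{-n}$, while any blockwise map makes fewer than $n$ errors with probability at most $n/q$. For $\gamma=2^{-n-1}$ and large $q$, Theorem 1(a) must therefore allow $\log_2(1/\gamma)-1$ errors.

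**The probability.** On $\mathbb Z_q^B$ with $\mu$ uniform, let $T$ add $x_B$ to every other block. Then $\mathrm{Acc}_1\ge1/q$. Given the first $B-1$ blocks, a blockwise map makes fewer than $(B-1)/2$ errors for at most one value of $x_B$. The probability in Theorem 1(a) thus cannot be raised above $\mathrm{Acc}_1$.

## 5 Related Works

**Causal abstractions.** The closest work is the exact theorem of Zaghw et al. (2026). Fan and Zhang (2026) characterize constructivity through preservation of intervention composition, also in the exact setting. Beckers et al. (2019) define approximate abstractions. We ask what approximate preservation implies about a change of representation.

**Direct product testing.** Equation (1) is a version of the Z-test of Impagliazzo et al. (2012). For closely related tests, Dinur and Steurer (2014) show that rejection probability $\varepsilon$ implies distance $O(\varepsilon)$ from a blockwise map. Linear dependence for known cells is therefore not new. At high accuracy, we add the exact trade-off, the optimal constant for invertible maps, and the treatment of unknown cells.

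At low accuracy $\delta$, Dinur and Livni Navon (2023) analyze a Z-test with different set sizes. They obtain agreement probability $\Omega(\delta)$ while allowing errors on a constant fraction of the coordinates. For two-query tests on tables indexed by sets, Bhangale et al. (2023, 2024) obtain error counts independent of the number of coordinates, with some positive agreement probability. We know of no earlier bound that combines logarithmically many errors with probability $\delta-\gamma$, even without invertibility. Our proof borrows decoding from a random subset from Impagliazzo et al. and Dinur and Steurer, and conditioning on success from Raz (1998).

**Other tools.** The product test is due to Harrow and Montanaro (2013). Lemma 3 below is the result of Beckey et al. (2026), and its inductive method goes back to Soleimanifar and Wright (2022). Our rounding to bijections uses the entropy splitting of Csiszár et al. (1990). The proof of Theorem 3 uses the tests of Blum et al. (1993) and Kalai (2002), and parallels the stability of approximate Boolean homomorphisms (Farah, 1998).

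## 6 Discussion

**Limitations.** The test distribution must be a finitely supported product. As in the exact theorem, the hypothesis concerns all abstractions, including the identity. The constants in Theorems 1(a) and 3 are not optimized, and the former is informative only for very many blocks. The exact trade-off concerns arbitrary blockwise maps. For invertible maps we determine only its threshold and leading constant.

**Future work.** It remains to treat dependent test distributions and to find the exact trade-off for one-way accuracy.

**Conclusion.** Under product test distributions, allowing error produces no essentially new transformations that preserve causal abstractions. Successful interchanges are explained by block-diagonal structure, with losses that do not grow with the representation.

## A Terminology

| Notation | Meaning | Defined in |
|---|---|---|
| $[x,z]_S$ | Blocks in $S$ from $x$, the others from $z$ | §2 |
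| $\mathcal D$, $\mathcal T$ | Blockwise bijections, without and with permutations | Definition 2 |
| $\mathrm{Acc}_1$, $\mathrm{Acc}_2$ | One-way and two-way accuracy | Definition 3 |
| $f$, $\varepsilon$, $\Delta$ | $\sigma^{-1}\circ T$, two-way error, distance to $\sigma\circ\mathcal D$ | §3.1 |
| $\alpha$, $\Phi$ | Best blockwise agreement, trade-off function | §3.2 |
| $\varepsilon_{\rm hard}$ | Mean distance of $I^T$ from a hard intervention | §3.3 |

## B Proofs

We repeatedly use that an injection from a finite subset of $\Omega_b$ into $\Omega_b$ extends to a bijection of $\Omega_b$.

### B.1 Maximality at every level of accuracy

Write $\mathsf H$, $\mathsf I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. Besides the chain rule and data processing, we use two standard facts:
$$\mathbb E\,\mathrm{KL}(P_{X|Y,Z}\|\rho_Y)=\mathbb E\,\mathrm{KL}(P_{X|Y}\|\rho_Y)+\mathsf I(X;Z\mid Y),\tag{2}$$
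$$\mathbb E_P\,h\le\mathrm{KL}(P\|\rho)+\log\mathbb E_\rho\,e^h.\tag{3}$$
In (2), the reference law $\rho_Y$ may depend on $Y$.

**Lemma 1 (Decoding one side).** *Let $U=((W_b,Y_b))_{b\in[B]}$ take finitely many values, and let $S\subseteq[B]$ be jointly distributed with it. Suppose that*
$$\mathbb E\,\mathrm{KL}(P_{S|U}\|\mathrm{unif})\le K,\qquad \mathsf I(U_S;U_{S^c}\mid S)\le K,\qquad \mathsf H(Y_S\mid S,W_S)\le K.$$
*Then there is a random blockwise map $g$, jointly distributed with $(S,U)$, such that*
$$\mathbb E\,\#\{b\notin S:g_b(W_b)\ne Y_b\}\le65K,\qquad \mathsf I(g;U\mid S)\le2K.$$

*Proof.* Let $R$ be a conditionally independent copy of $S$ given $U$. Given $(S,R,U)$, let $N$ be a uniform subset of $S\setminus R$. Put
$$A=S\cap R,\qquad M=A\cup N,\qquad \Lambda=(S,R,N),\qquad \Xi=(A,N,W_M,Y_A).$$
Let $\rho$ be the law that $\Lambda$ would have if $S$ and $R$ were independent and uniform. Under $\rho$, blocks fall independently into $A$, $N$, $S\setminus M$ and $S^c$ with probabilities $\frac14,\frac18,\frac18,\frac12$. The first hypothesis gives
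$$\mathsf I(\Lambda;U)\le\mathbb E\,\mathrm{KL}(P_{\Lambda|U}\|\rho)\le2K,\tag{4}$$
and also $\mathsf I(\Lambda;U\mid S)=\mathsf I(R;U\mid S)\le K$. Together with the second hypothesis, the latter gives
$$\mathsf I(U_{S^c};\Lambda,U_S\mid S)\le2K.\tag{5}$$

*Step 1: passing to the intersection.* Any three variables satisfy
$$\mathsf H(Y)\le\mathsf H(Y\mid X_1)+\mathsf H(Y\mid X_2)+\mathsf I(X_1;X_2),$$
because $\mathsf I(Y;X_1)\le\mathsf I(X_2;X_1)+\mathsf H(Y\mid X_2)$. Apply this to $Y_A$, $W_{S\setminus R}$ and $W_{R\setminus S}$, conditionally on $(\Lambda,W_A)$. Each entropy term is at most $K$, by the third hypothesis for $S$ and for $R$. The information term is at most $\mathsf I(U_S;U_{S^c}\mid\Lambda)\le2K$, by (5). Hence
$$\mathsf H(Y_A\mid\Lambda,W_A)\le4K.$$

*Step 2: predicting the blocks in $N$.* Draw $U'$ from the law of $U$ given $\Xi$, conditionally independently of everything else. Since $\Xi$ is a function of $(A,M,U)$,
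$$\begin{aligned}\mathsf I(A;U'\mid M,U)&\le\mathsf H(U'\mid M,W_M)-\mathsf H(U'\mid\Xi)\\&=\mathsf I(U;\Xi\mid M,W_M)\\&\le\mathsf I(U;\Lambda)+\mathsf H(Y_A\mid\Lambda,W_A)\le6K.\end{aligned}$$
By (2) and (4), the law of $A$ given $(M,U,U')$ has expected relative entropy at most $8K$ from its $\rho$-law given $M$.

Let $Z=\{b\in M:Y_b\ne Y'_b\}$, which is determined by $(M,U,U')$. The set $A$ always avoids $Z$, since $Y'_A=Y_A$. Under $\rho$, given $M$, it avoids a fixed $Z\subseteq M$ with probability $3^{-|Z|}$. Thus $\mathbb E|Z|\log3\le8K$.

Let $p_b(\xi)$ be a most likely value of $Y_b$ given $\Xi=\xi$, with a fixed default when $\xi$ has probability zero. Then $\Pr[Y_b\ne p_b(\Xi)\mid\Xi]\le\Pr[Y_b\ne Y_b'\mid\Xi]$, so
$$\mathbb E\,\#\{b\in N:Y_b\ne p_b(\Xi)\}\le8K.\tag{6}$$

*Step 3: predicting the blocks outside $S$.* For $b\notin M$, define
$$g_b(a)=p_b\big(A,\ N\cup\{b\},\ (W_M,a),\ Y_A\big).$$
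For $b\in M$, let $g_b$ be a fixed constant map. The error set $Q=\{b\notin M:g_b(W_b)\ne Y_b\}$ is a function of $(A,N,U)$.

Given $(S,R,U)$ and $b\in S\setminus R$, the map $N\mapsto N\cup\{b\}$ is a probability-preserving bijection from the sets omitting $b$ to those containing it. So $\mathbb E|Q\cap S|$ equals the left side of (6).

Now fix $U$ and draw $\Lambda$ from $\rho$. Given $(A,N)$, each block outside $M$ lies in $S$ independently with probability $1/5$. Since $\frac45\cdot\frac98+\frac15\cdot\frac12=1$,
$$\mathbb E_\rho\big[(9/8)^{|Q\setminus S|}\,2^{-|Q\cap S|}\big]=1.$$
By (3) and (4), $\log(9/8)\,\mathbb E|Q\setminus S|\le2K+8K\log2$. Thus $\mathbb E|Q\setminus S|\le65K$.

*Step 4: resampling.* The map $g$ is a function of $(\Lambda,U_S)$, so (5) gives $\mathsf I(g;U_{S^c}\mid S)\le2K$. Redraw $g$ from its law given $(S,U_{S^c})$, conditionally independently of $U_S$. This preserves the law of $(g,S,U_{S^c})$, and hence the error bound. It also makes $\mathsf I(g;U\mid S)=\mathsf I(g;U_{S^c}\mid S)\le2K$. ∎

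**Lemma 2 (Finding one reparameterization).** *Let $K\ge1$ and $\mathcal E\subseteq\Omega$. Suppose that, with probability at least $e^{-K}$, equation (1) holds and $[x,z]_S\in\mathcal E$. Then some $D\in\mathcal D$ satisfies*
$$\mu\{w\in\mathcal E:d(f(w),D(w))\le270K\}\ge e^{-270K}.$$

*Proof. Step 1: conditioning on success.* The variables $S$, $W=[x,z]_S$ and $W'=[z,x]_S$ are independent, with $W,W'\sim\mu$. Condition them on the event in the statement. The new law has relative entropy at most $K$ from the old one. Put $Y=f(W)$, $U=((W_b,Y_b))_b$, and
$$h_0=\mathrm{KL}(P_{S,W}\|\mathrm{unif}\otimes\mu),\quad h_1=\mathsf H(Y_S\mid S,W_S),\quad h_2=\mathsf H(Y_{S^c}\mid S,W_{S^c}).$$
Relative entropy from a product law is at least the sum of the marginal relative entropies. With the chain rule and (2), this gives
$$\begin{aligned}K-h_0&\ge\mathbb E\,\mathrm{KL}(P_{W'|S,W}\|\mu)\\&\ge\mathsf I(W'_{S^c};W\mid S,W_S)+\mathsf I(W'_S;W\mid S,W_{S^c})\ \ge\ h_1+h_2.\end{aligned}$$
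For the last step, (1) makes $Y_S$ a function of $(S,W_S,W'_{S^c})$ as well as of $(S,W)$, and similarly for $Y_{S^c}$.

Since $W$ determines $U$ and $\mathsf I(W_S;W_{S^c}\mid S)\le h_0$,
$$\mathsf I(U_S;U_{S^c}\mid S)=\mathsf I(W_S;W_{S^c}\mid S)+h_1+h_2\le K.$$
As $f$ is injective, $Y$ also determines $U$, so the same identity holds with $W$ and $Y$ exchanged. Hence $\mathsf H(W_S\mid S,Y_S)$ and $\mathsf H(W_{S^c}\mid S,Y_{S^c})$ are at most $K$. Finally, $\mathbb E\,\mathrm{KL}(P_{S|U}\|\mathrm{unif})\le h_0\le K$.

*Step 2: assembling a bijection.* Lemma 1 now applies to both $S$ and $S^c$, and in both directions between $W$ and $Y$. Draw the four resulting maps independently given $(S,U)$, and let $\Theta$ consist of these maps and $S$. Conditional independence gives $\mathsf I(\Theta;W\mid S)\le8K$. By (2),
$$\mathbb E\,\mathrm{KL}(P_{W|\Theta}\|\mu)\le9K.$$

Combine the maps on the two sides into blockwise maps $g$ and $g'$. Then $g_b(W_b)=Y_b$ and $g'_b(Y_b)=W_b$ hold for all but an expected $260K$ blocks. The map $g_b$ is injective on $\{a\in\operatorname{supp}\mu_b:g'_b(g_b(a))=a\}$. Extend this restriction to a bijection $D^{(b)}$. The resulting $D\in\mathcal D$ depends only on $\Theta$, and $\mathbb E\,d(Y,D(W))\le260K$.

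*Step 3: returning to $\mu$.* Fix a value of $\Theta$ for which the conditional law $\nu$ of $W$ satisfies
$$\mathrm{KL}(\nu\|\mu)+\mathbb E_\nu\,d(f(w),D(w))\le269K.$$
As $\nu$ is supported on $\mathcal E$, Jensen's inequality gives
$$\mathbb E_\mu\big[\mathbf 1_{\mathcal E}(w)\,e^{-d(f(w),D(w))}\big]\ge e^{-269K}.$$
States with more than $270K$ errors contribute at most $e^{-270K}$. The claim follows because $e^K\ge2$. ∎

**Proof of Theorem 1(a).** Put $K=\log(4/\gamma)>1$ and $t=270K$. An *error* of $D$ at $x$ is a block on which $D(x)$ and $f(x)$ differ.

*Step 1: a short list.* Start with $\mathcal E=\Omega$. While Lemma 2 applies, add its map $D$ to a list, and remove from $\mathcal E$ the states at which $D$ has at most $t$ errors. Each round removes measure at least $e^{-t}$, so the list has at most $e^t$ members.

At the end, with probability at least $\mathrm{Acc}_1-e^{-K}$, equation (1) holds and some listed $D$ has at most $t$ errors at $[x,z]_S$. By (1), this $D$ has at most $t$ errors at $x$ inside $S$, and at most $t$ errors at $z$ outside $S$.

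*Step 2: three rare events.* If a fixed set has $n$ elements and $j$ of them lie in $S$, then $\mathbb E\,2^{-j}=(3/4)^n$. So the probability that some listed map has more than $7t$ errors at $x$, with at most $t$ inside $S$, is at most
$$e^t\,2^t\,(3/4)^{7t}\le e^{-K}.$$
The same bound holds for $z$ and $S^c$.

For listed $D,D'$, the counts $j=d(D(x),D'(x))$ and $j'=d(D(z),D'(z))$ are independent sums of independent Bernoulli variables with the same means $q_b$. Therefore $\mathbb E[2^{-j}(3/2)^{j'}]=\prod_b(1-q_b^2/4)\le1$. The probability that some listed pair has $j\le14t$ and $j'>30t$ is thus at most
$$e^{2t}\,2^{14t}\,(2/3)^{30t}\le e^{-K}.$$

*Step 3: choosing one map.* Let $D_x$ be the first listed map with at most $7t$ errors at $x$, or the identity if there is none. Suppose the event of Step 1 occurs and none of the three rare events does. Then $D$ has at most $7t$ errors at each of $x$ and $z$. So $d(D(x),D_x(x))\le14t$, and therefore $d(D(z),D_x(z))\le30t$.

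Thus $D_x$ has at most $37t\le10^4K$ errors at $z$ with probability at least $\mathrm{Acc}_1-4e^{-K}=\mathrm{Acc}_1-\gamma$. Since $z$ is independent of $x$, some fixed $x$ achieves this bound. ∎

### B.2 The exact trade-off

By convexity, $\Phi(\lambda)$ is the maximum of $\sum_\ell q_\ell^2$ over probability vectors with entries at most $\lambda$. In particular, $\Phi$ is nondecreasing and $\Phi(\lambda)\le\lambda$.

Let $\psi$ be a unit vector in a tensor product of $B$ finite-dimensional real Hilbert spaces. Let $\mathrm{Sw}_S$ exchange the factors in $S$ between two copies of this space. For uniform $S$, put
$$P(\psi)=\mathbb E_S\langle\psi\otimes\psi,\mathrm{Sw}_S(\psi\otimes\psi)\rangle.$$
We include a proof of the following known bound because we need it over the reals.

**Lemma 3 (Product test; Beckey et al., 2026).** *If $\lambda$ is the largest squared inner product of $\psi$ with a unit product vector, then $2P(\psi)-1\le\Phi(\lambda)$.*

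*Proof.* We show by induction that $\psi=\sum_\ell\sqrt{q_\ell}\,\phi^\ell$ for orthonormal product vectors $\phi^\ell$, with $2P(\psi)-1\le\sum_\ell q_\ell^2$. This suffices, since $q_\ell\le\lambda$. The case $B=1$ is trivial.

Take a singular value decomposition $\psi=\sum_i\sqrt{p_i}\,a_i\otimes v_i$ separating the first factor. The sets $S$ and $S^c$ contribute equally to $P(\psi)$, so we may average over $S\subseteq\{2,\dots,B\}$. This gives
$$P(\psi)=\sum_{i,j}p_ip_j\langle v_i\otimes v_j,\ \mathcal P(v_i\otimes v_j)\rangle,$$
where $\mathcal P$ is the average of these swaps. It is an orthogonal projection onto a subspace of the symmetric tensors. For $i\ne j$, the inner product is therefore at most $1/2$. Hence
$$2P(\psi)-1\le\sum_ip_i^2\,(2P(v_i)-1).$$
Expanding each $v_i$ by induction completes the proof. ∎

**Proof of Theorem 2.** *Step 1: the embedding.* For $y\in f_b(\operatorname{supp}\mu)$, choose unit vectors $\kappa_b(y)$ with Gram matrix $k_b$. With $e_a$ denoting standard basis vectors, define the unit vector
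$$\psi=\sum_x\sqrt{\mu(x)}\ \bigotimes_b\big(e_{x_b}\otimes\kappa_b(f_b(x))\big).$$
Because $\mu([x,z]_S)\,\mu([z,x]_S)=\mu(x)\mu(z)$, expanding the inner product gives $P(\psi)=\mathrm{Acc}^k$. By Lemma 3, it remains to show that $\lambda\le\alpha$.

*Step 2: rounding a product vector.* Write the factors of an optimal product vector as $\sum_a\sqrt{r_b(a)}\,e_a\otimes v_{b,a}$, with $r_b$ a probability vector and each $v_{b,a}$ a unit vector. Cauchy–Schwarz gives
$$\lambda\le\mathbb E_{x\sim\mu}\prod_b\langle\kappa_b(f_b(x)),v_{b,x_b}\rangle^2.$$

Fix $(b,a)$. The terms with $x_b=a$ sum to $\sum_y\nu(y)\langle\kappa_b(y),v_{b,a}\rangle^2$ for some $\nu\ge0$. This is at most the top eigenvalue of $\sum_y\nu(y)\kappa_b(y)\kappa_b(y)^\top$. That eigenvalue is the spectral radius of the nonnegative matrix $(k_b(y',y)\nu(y))_{y',y}$, so it is at most the largest row sum.

Let $g_b(a)$ index that row. Replacing $\langle\kappa_b(\cdot),v_{b,a}\rangle^2$ by $k_b(\cdot,g_b(a))$ does not decrease the expectation and keeps all factors nonnegative. Doing this for each $(b,a)$ in turn gives $\lambda\le\mathbb E\,k(f(x),g(x))\le\alpha$. The equality claim was shown in §4. ∎

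### B.3 Rounding to a bijection

**Proof of Theorem 1(b).** Both interchanges succeed when $f=D$ at $x$, $z$, $[x,z]_S$ and $[z,x]_S$. Hence $\varepsilon\le4\Delta$. For the upper bounds, use the equality kernel.

*Step 1: a bound for all $\varepsilon\le1/2$.* Let $g$ attain $\alpha$, let $G=\{x\in\operatorname{supp}\mu:f(x)=g(x)\}$, and let $\nu$ be the law of $g(x)$. For each $b$ and each $y\in g_b(\operatorname{supp}\mu_b)$, independently select a preimage from $\mu_b(\cdot\mid g_b=y)$. Extend the restriction of $g_b$ to the selected points to a bijection.

All blocks of $x$ are selected with probability $\mu(x)/\nu(g(x))$. Since $g$ is injective on $G$, Cauchy–Schwarz gives
$$1-\Delta\ \ge\ \sum_{x\in G}\frac{\mu(x)^2}{\nu(g(x))}\ \ge\ \frac{\alpha^2}{\sum_{x\in G}\nu(g(x))}\ \ge\ \alpha^2.\tag{7}$$
Theorem 2 gives $\alpha\ge1-2\varepsilon$, so $\Delta\le4\varepsilon(1-\varepsilon)$.

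*Step 2: fractional matchings.* For the second bound, we may assume that $\varepsilon$ is below a small absolute constant. Take $\psi$ and $\lambda$ from Appendix B.2, and put $\eta=1-\lambda$. Lemma 3 first gives $\eta\le2\varepsilon$. Then $\Phi(\lambda)=1-2\eta(1-\eta)$, so it also gives $\eta\le\varepsilon+4\varepsilon^2$.

The coordinates of $\psi$ are indexed by tuples $u=(u_b)_b$. Each $u_b$ is an edge of the complete bipartite graph between the input and output values of block $b$. The support $\Gamma$ of $\psi$ lies in the graph of $f$. Since $\psi\ge0$, the optimal product vector $\phi=\bigotimes_b\phi_b$ can be chosen nonnegative.

Maximize $\sum_e\phi_b(e)^2\log a_b(e)$ over positive weights on $\operatorname{supp}\phi_b$ that sum to at most $1$ at each vertex. Set $a_b=0$ on the other edges. The Karush–Kuhn–Tucker conditions give multipliers $c_b(v)\ge0$ such that
$$\phi_b(e)^2=a_b(e)\sum_{v\in e}c_b(v),\qquad \sum_{e\ni v}a_b(e)=1\ \text{ whenever }c_b(v)>0.$$
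Summing over $e$ shows that $c_b$ is a probability vector. By the Birkhoff–von Neumann theorem for doubly substochastic matrices, $a_b$ gives the edge probabilities of a random matching. Draw these matchings independently and extend them to bijections. With $a(u)=\prod_ba_b(u_b)$, we obtain
$$1-\Delta\ge\sum_u\psi(u)^2a(u).\tag{8}$$

*Step 3: collisions are rare.* Independently for each $b$, draw a vertex $v_b\sim c_b$, and then two independent incident edges $u_b,u'_b$ with probabilities $a_b$. Both $u$ and $u'$ have law $\phi^2$. By Cauchy–Schwarz, $\Pr[u\in\Gamma]\ge1-\eta$.

Let $u''_b=u'_b$ when $v_b$ is an input value, and $u''_b=u_b$ otherwise. Then $u''$ has law $\phi^2$, the same input as $u$, and the same output as $u'$. If all three lie in $\Gamma$, they coincide, because $f$ is a bijection. Thus $\Pr[u\ne u']\le3\eta$, and independence across blocks gives
$$\sum_b\Pr[u_b\ne u'_b]\le-\log(1-3\eta)=O(\eta).$$
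If $u$ and $u'$ differ in exactly one block, they share their input or their output, so they cannot both lie in $\Gamma$. A union bound over pairs of blocks now gives
$$\Pr[u,u'\in\Gamma,\ u\ne u']=O(\eta^2).\tag{9}$$

Let $s_v=\Pr[u\in\Gamma\mid v]$. When $s_v>0$, let $u_v$ be a most likely point of $\Gamma$ given $v$, and put $r_v=s_v-a(u_v)$. Otherwise put $r_v=0$. Given $v$, the event in (9) has probability at least $s_vr_v\ge r_v^2$. Since $\mathbb E(1-s_v)\le\eta$,
$$r:=\mathbb E\,r_v\le\mathbb E\,s_vr_v+\sqrt{\mathbb E(1-s_v)^2\ \mathbb E\,r_v^2}=O(\eta^{3/2}).$$

*Step 4: the leading constant.* Put $h(u)=\psi(u)/\phi(u)$, so that $\mathbb Eh=\sqrt\lambda$ and $\mathbb Eh^2\le1$. Let $\mathcal G$ be the event that $s_v>0$ and $u=u_v$. Define
$$\zeta=1-\mathbb E\big[h(u)^2a(u)\mathbf 1_{\mathcal G}\big].$$
By (8), $\Delta\le\zeta$. Omitting the $v$ with $s_v=0$, Cauchy–Schwarz gives
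$$\mathbb E[h\mathbf 1_{\mathcal G}]=\mathbb E_v[a(u_v)h(u_v)]\le\sqrt{1-\zeta}.$$
Also, $h$ vanishes outside $\Gamma$ and $\mathbb E[h^2\mathbf 1_{\mathcal G^c}]\le\zeta$, so $\mathbb E[h\mathbf 1_{\mathcal G^c}]\le\sqrt{\zeta r}$. Therefore
$$1-\tfrac12(\eta+\eta^2)\le\sqrt{1-\eta}\le1-\tfrac12\zeta+\sqrt{\zeta r}.$$
Solving this quadratic inequality gives $\sqrt\zeta\le\sqrt r+\sqrt{\eta+\eta^2+r}$. Hence $\Delta\le\eta+O(\eta^{5/4})\le\varepsilon+O(\varepsilon^{5/4})$. ∎

### B.4 Recovering the cells

**Proof of Theorem 3.** For the lower bounds, take $J=\mathrm{do}(\Pi_b{=}g_b(x_b),\ b\in S)$. It is correct whenever $T=g$ at both $z$ and $[x,z]_S$. Thus $\varepsilon_{\rm hard}\le2p$, and $p$ is at most the distance to $\mathcal T$.

For the upper bounds, given $S\subseteq[B]$ and $C\subseteq\mathbf V_L$, define
$$e(S,C)=\Pr_{x,z}\big[T(x)_C\ne T([x,z]_S)_C\big],\qquad \varphi(C)=e(\emptyset,C).$$
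This quantity is monotone and subadditive in $C$. Moreover,
$$e(S\cap R,C)\le e(S,C)+e(R,C),\qquad e(S,C)\le\varphi(C).\tag{10}$$
The first inequality follows by resampling outside $S$ and then outside $R$. The second is Jensen's inequality applied to $1-e(S,C)=\mathbb E\sum_y\Pr[T(x)_C=y\mid x_S]^2$.

*Step 1: removing the dependence on intervention values.* Fix $S$, and let $\varepsilon_S$ be the error in the definition of $\varepsilon_{\rm hard}$ conditioned on $S$. Write states as $(a,c)$, with $a$ the part in $S$. Let $J_a$ be an optimal hard intervention for the value $a$. Say that $(a;a',c)$ *passes* if $T(a,c)=J_a(T(a',c))$. For independent arguments, this fails with probability $\varepsilon_S$.

Draw $a_0,a,a',c,c'$ independently, and let $C$ be the set of features fixed by $J_{a_0}$.

- If $(a_0;a,c)$ and $(a_0;a',c)$ pass, then $T(a,c)$ and $T(a',c)$ agree outside $C$.
- If $(a_0;a,c)$ and $(a_0;a,c')$ pass, then $T(a_0,c)$ and $T(a_0,c')$ agree on $C$. If $(a;a_0,c)$ and $(a;a_0,c')$ also pass, then $T(a,c)$ and $T(a,c')$ agree on $C$, because $J_a$ acts feature by feature.

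Hence some $C$ satisfies $e(S,C)+e(S^c,C^c)\le6\varepsilon_S$. Apply this to the member of each pair $\{S,S^c\}$ with the smaller error. We obtain sets $C(S)$ with
$$C(S^c)=C(S)^c,\qquad \bar e:=\mathbb E_S\,e(S,C(S))\le3\varepsilon_{\rm hard}.$$

*Step 2: assigning features to blocks.* Fix a feature $X$. Let $h(S)=1$ if $X\in C(S)$, and $h(S)=-1$ otherwise. Expand
$$h(S)=\sum_{Q\subseteq[B]}\hat h(Q)(-1)^{|Q\cap S|}.$$
We have $\sum_Q\hat h(Q)^2=1$. Only odd $|Q|$ occur, because $h(S^c)=-h(S)$. Let $\beta(X)$ be a block maximizing $|\hat h(\{b\})|$, let $\theta$ be this maximum, and put $W=\sum_b\hat h(\{b\})^2$.

A triple $(R_1,R_2,R_3)$ *catches* the features in $\bigcap_iC(R_i)$. We use three random triples, each with empty intersection. In each case, the probability of catching $X$ is found by expanding $\frac18\prod_i(1+h(R_i))$.

1. Take $(R_1,R_2,R_1\triangle R_2)$ with $R_1,R_2$ independent and uniform. The probability is
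$$p_1=\tfrac18\Big(1+\sum_Q\hat h(Q)^3\Big)\ge\tfrac18W(1-\theta).$$
2. Give each block, independently and uniformly, one of the six nonconstant membership patterns. The third moment vanishes by symmetry under complements, so the probability is
$$p_2=\tfrac18\Big(1+3\sum_Q(-\tfrac13)^{|Q|}\hat h(Q)^2\Big)\ge\tfrac19(1-W).$$
3. For a given $S$, take $(S,R,S\triangle R)$ with $R$ uniform. If $X\in C(S)$ and $\beta(X)\notin S$, the probability is
$$p_3=\tfrac14\Big(1+\sum_Q\hat h(Q)^2(-1)^{|Q\cap S|}\Big)\ge\tfrac12\theta^2.$$

Thus every feature in $G_S=\{X\in C(S):\beta(X)\notin S\}$ satisfies
$$16p_1+9p_2+2p_3\ge1+W(1-\theta)^2\ge1.$$
Whenever $T(x)$ and $T(z)$ differ on $G_S$, apply this to one feature of $G_S$ on which they differ. Writing $N_i$ for the set caught by the $i$-th triple and averaging over $x,z$, we get
$$\varphi(G_S)\le16\,\mathbb E\varphi(N_1)+9\,\mathbb E\varphi(N_2)+2\,\mathbb E\varphi(N_3).$$
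By (10), a triple with empty intersection catches a set $N$ with $\varphi(N)\le\sum_ie(R_i,C(R_i))$. For uniform $S$, each set in each triple is uniform. Hence $\mathbb E_S\,\varphi(G_S)\le27\cdot3\bar e=81\bar e$.

*Step 3: applying the trade-off.* Put $\Pi_b=\beta^{-1}(b)$. Since $\beta^{-1}(S)\subseteq C(S)\cup G_{S^c}$, subadditivity and (10) give
$$\mathbb E_S\,e(S,\beta^{-1}(S))\le82\bar e.$$
The two-way test for $x\mapsto(T(x)_{\Pi_b})_b$ consists of four comparisons, each failing with this probability. Its error is at most $328\bar e\le984\,\varepsilon_{\rm hard}$. Theorem 2 gives $p\le1968\,\varepsilon_{\rm hard}$.

*Step 4: the permutation.* Suppose all features share a value set of size $q\ge2$ and $\mu$ is uniform. If $p\ge1/2$, the last claim is trivial. Otherwise the optimal $g$ agrees with a bijection on more than half of $\Omega$, so its image has more than $q^{|\mathbf V_L|}/2$ points. That image has at most $\prod_bq^{\min(|\mathbf V^{(b)}|,|\Pi_b|)}$ points. This forces $|\Pi_b|\ge|\mathbf V^{(b)}|$ for all $b$, and hence equality. Choose $\sigma$ with $\sigma(\mathbf V^{(b)})=\Pi_b$. By (7), $\Delta\le1-(1-p)^2\le2p$. ∎

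### B.5 Stochastic models and soft interventions

Let $L$ have mechanism map $F(x,n)$ with random noise $n$, so that $L_T$ has mechanism map $T(F(T^{-1}(y),n))$. Let $D$ attain $\Delta$, and put $\widehat T=\sigma\circ D$.

Consider an intervention that replaces $F_b$ by an arbitrary mechanism $G_b(x,n)$ for $b\in S$. Its *cellwise transport* gives cell $\sigma(\mathbf V^{(b)})$ the mechanism $\sigma_b(D^{(b)}(G_b(\widehat T^{-1}(y),n)))$ for $b\in S$. It leaves the other mechanisms of $L_T$ unchanged.

**Corollary 1 (Transport of soft interventions).** *Let $x=x(n)$ solve the intervened model $L$, and suppose the laws of $x$ and $F(x,n)$ are both at most $c\mu$. With probability at least $1-2c\Delta$, the state $T(x)$ solves $L_T$ under the cellwise transport. On the same event, the cell maps $\pi_b\circ(D^{(b)})^{-1}\circ\sigma_b^{-1}$ return $\tau(x)$ for every choice of the $\pi_b$. If $\varepsilon\le1/2$, this probability is at least $1-8c\varepsilon$.*

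*Proof.* With probability at least $1-2c\Delta$, the maps $T$ and $\widehat T$ agree at both $x$ and $F(x,n)$. Then $y=T(x)$ satisfies $\widehat T^{-1}(y)=x$. At $y$, the mechanism of cell $b$ returns $\sigma_b(D^{(b)}(G_b(x,n)))$ if $b\in S$, and $\sigma_b(D^{(b)}(F_b(x,n)))$ otherwise. Since $x$ is a solution, in either case this equals $\sigma_b(D^{(b)}(x_b))$, the content of that cell in $y$. So $y$ is a solution, and the cell maps return $\pi_b(x_b)$. The last claim follows from Theorem 1(b). ∎

The corollary does not exclude further solutions of the transported model, which may be cyclic.
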